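# A Short Proof of the Instance-Dependent Bound for Best Scoring Rule Identification

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how a principal can learn a near-optimal scoring rule from repeated interactions with a strategic agent. The main theorem of Wang, Li and Wang (2025) asserts that their algorithm OIAFC does so in $\tilde O(\varepsilon^{-2}B_S^2MH_\Delta)$ rounds. We show that this bound is false for OIAFC, which can need $K$ times as many rounds when the agent has $K$ actions. A correct proof of the bound must therefore change the algorithm. We prove the full bound, under the same assumptions and with the same inputs, for a simpler algorithm. The proof evaluates one gradient descent inequality at two scoring rules. It needs no estimates of the agent's costs or belief distributions, and no binary search.

## 1 Introduction

In information acquisition, a principal pays an agent to investigate an uncertain state before she makes a decision. Think of a lender who hires an appraiser. The lender commits to a scoring rule, which fixes the fee as a function of the report and the eventual outcome. The appraiser then chooses whichever method of inspection maximizes the expected fee minus a private cost. The lender wants the rule that leaves her the largest expected profit.

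Chen et al. (2023) introduced the online version, in which the principal must learn this rule by interaction. Wang et al. (2025) studied best scoring rule identification, where the aim is to stop early and return an $\epsilon$-optimal rule with probability $1-\delta$. Their Theorem 1 states that OIAFC achieves this in

$$\tilde O\big(\varepsilon^{-2}B_S^2MH_\Delta\big)\tag{1}$$

rounds. Here $\varepsilon$ is an incentive margin, $B_S$ bounds the payments, $M$ counts the possible beliefs, and $H_\Delta$ is a sum of inverse squared gaps. Their proof is the only one we know of. It uses twelve lemmas, two of which defer to Chen et al. These track belief estimates, shortest-path estimates of cost differences, optimistic linear programs, mixing weights and binary searches.

Our starting point is that the agent's response already tells the principal in which direction to move her rule. The contributions are as follows.

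- **A short proof of (1).** Theorem 1 establishes both correctness and the bound (1) for a gradient algorithm, OIASG. The whole proof is Appendix A. Its only probabilistic tool is the Hoeffding–Azuma inequality.
- **The algorithm has to change.** We do not prove (1) for OIAFC, because it is false. Theorem 2 gives instances on which (1) is $\tilde O(K^2)$ but OIAFC takes $\Omega(K^3)$ rounds. It also proves the matching upper bound for OIAFC, which is $K$ times (1). Theorem 1 does not depend on Theorem 2.

## 2 Related Work

**Best arm identification.** Choosing the arm with the largest upper confidence bound is standard (Auer et al., 2002). So is charging each arm according to its gap (Even-Dar et al., 2006). Our outer loop uses these arguments unchanged.

**Online learning in strategic environments.** The model and the oracle assumption are due to Chen et al. (2023). They also note that the model contains contract design, which our counterexample uses. The quantity $H_\Delta$ and the target bound (1) come from Wang et al. (2025). Roth et al. (2016) used a follower's response as a subgradient, including in a noisy principal-agent problem, for followers with strongly concave utility.

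**Switching subgradient methods.** Our inner loop is Polyak's (1967) method, which descends on the objective at feasible points and on a violated constraint otherwise. Lan and Zhou (2020) analyze a stochastic version that averages the accepted iterates. Inequality (7) below is the analogue of their Proposition 2. Controlling the share of constraint steps through a strictly feasible point is also known; see Nesterov (2023). What we add is that the principal can run this method without evaluating any constraint, and that it yields an observable confidence radius of the size that (1) requires.

## 3 Preliminaries

**Notations.** Logarithms are natural, and $\tilde O$ hides polylogarithmic factors. The indicator vector of $\sigma$ is $e_\sigma$. Inner products are taken over the set $\Sigma$ defined below.

### 3.1 Online information acquisition model

**Interaction protocol.** We use the model of Wang et al. (2025). The state space $\Omega$ is finite. A scoring rule $S:\Omega\times\Delta(\Omega)\to[0,B_S]$ is *proper* if reporting one's true belief maximizes the expected payment. The proper rules form a convex set $\mathcal S$, and the agent reports truthfully under them. Write $S(\sigma)=\mathbb E_{\omega\sim\sigma}S(\omega,\sigma)$.

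The agent has $K\ge2$ arms. Arm $k$ costs $c_k$ and produces a belief with distribution $q_k$ on a set $\Sigma$ of size $M$. In each round the principal announces some $S\in\mathcal S$. The agent chooses an arm $k^*(S)$ maximizing

$$g(k,S)=\langle q_k,S\rangle-c_k,$$

with any fixed tie-breaking rule. The principal observes this arm and a fresh belief $\sigma\sim q_{k^*(S)}$. Her best decision given $\sigma$ has known expected utility $u(\sigma)\in[-B_u,B_u]$, so her expected profit is

$$h(S)=\langle q_{k^*(S)},u-S\rangle .$$

She knows $K$, $M$, $B_S$ and $B_u$, but not $q_k$, $c_k$ or $\Sigma$. Put $B=B_S+B_u$.

**Optimal scoring rule.** For a finite set $\Gamma$ of beliefs, the vectors $(S(\sigma))_{\sigma\in\Gamma}$ with $S\in\mathcal S$ form a polytope. Indeed, boundedness and properness on $\Gamma$ are finitely many linear constraints on the payment vectors $S(\cdot,\sigma)$. Any solution extends to a proper rule by giving every other belief its favorite among these vectors.

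Let $\mathcal V_k=\{S\in\mathcal S: g(k,S)\ge g(j,S)\text{ for all }j\}$, and define

$$h_k^*=\max_{S\in\mathcal V_k}\langle q_k,u-S\rangle,\qquad h^*=\max_k h_k^* .$$

Let $S_k^*$ and $k^*$ attain these maxima. Then $h^*$ is the principal's optimal profit.

**Assumption 1** (Action-informed oracle; Chen et al., 2023). The principal is given rules $\tilde S_k\in\mathcal S$ such that $g(k,\tilde S_k)-g(j,\tilde S_k)>\varepsilon$ whenever $j\ne k$. She need not know the margin $\varepsilon>0$.

Adding two of these inequalities gives $2\varepsilon<\langle q_k-q_j,\tilde S_k-\tilde S_j\rangle\le 2B_S$. Hence $\varepsilon<B_S$.

### 3.2 Learning objective

Fix $0<\epsilon\le 2B$ and $0<\delta\le1$. An algorithm stops after $\tau$ rounds and returns $\hat S^*\in\mathcal S$. It meets the *$(\epsilon,\delta)$-condition* if $h^*-h(\hat S^*)\le\epsilon$ with probability at least $1-\delta$.

## 4 Learning the Optimal Scoring Rule

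This section fixes an arm $k$ and learns the cheapest rule that induces it.

### 4.1 Updating the scoring rule

Start from $S_1=\tilde S_k$. *Step $i$ for arm $k$* takes one or two rounds.

1. Announce $S_i$. Observe the arm $j_i$ and the belief $\sigma_i$.
2. If $j_i=k$, call the step *normal* and set $z_i=e_{\sigma_i}$. Otherwise call it *forced*, announce $\tilde S_k$, observe $\sigma_i'\sim q_k$, and set $z_i=e_{\sigma_i}-e_{\sigma_i'}$.
3. Let $\Sigma_i$ be the set of beliefs seen in steps $1,\dots,i$ for this arm. With $\eta_i=\frac{B_S}{2}\sqrt{M/i}$, and breaking ties by a fixed rule, choose

$$S_{i+1}\in\arg\min_{S\in\mathcal S}\sum_{\sigma\in\Sigma_i}\big(S(\sigma)-S_i(\sigma)+\eta_iz_i(\sigma)\big)^2 .$$

The update is a Euclidean projection onto a polytope. A normal step moves toward a lower payment. A forced step moves toward making $k$ more attractive than the arm the agent chose.

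The earlier steps determine $S_i$ and $j_i$. Given those steps, $z_i$ has mean

$$\bar z_i=\begin{cases}q_k&\text{if step $i$ is normal,}\\ q_{j_i}-q_k&\text{if step $i$ is forced.}\end{cases}$$

### 4.2 Estimating the optimal profit

Suppose $n\ge1$ steps have been made for arm $k$, of which $L$ were normal. The first step is always normal, so $L\ge1$. Define

$$\bar S_k=\frac1L\sum_{i\le n\text{ normal}}S_i,\qquad \hat h_k=\frac1L\sum_{i\le n\text{ normal}}\big(u(\sigma_i)-S_i(\sigma_i)\big),\qquad I_k=\frac{B\rho_n}{L},$$

where $\rho_n=4\sqrt{n(M+\lambda_n)}$ and $\lambda_n=\log(10Kn^2/\delta)$.

The rule $\bar S_k$ averages members of $\mathcal V_k$, one of which is $\tilde S_k$. Since $g$ is affine in $S$, arm $k$ is the unique best response to $\bar S_k$. Thus

$$h(\bar S_k)=\langle q_k,u-\bar S_k\rangle\le h_k^*.\tag{2}$$

**Lemma 1.** There is an event $\mathcal E$ of probability at least $1-\delta$ on which, for every arm $k$, every $n\ge1$, and both $S\in\{S_k^*,\tilde S_k\}$,

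$$\sum_{i=1}^n\langle\bar z_i,S_i-S\rangle\le B_S\rho_n\qquad\text{and}\qquad|\hat h_k-h(\bar S_k)|\le I_k.\tag{3}$$

The choice $S=S_k^*$ shows that $\bar S_k$ is nearly optimal for its arm. The choice $S=\tilde S_k$ limits the number of forced steps.

**Lemma 2.** On $\mathcal E$, for every arm $k$ and every $n\ge1$,

$$h_k^*-h(\bar S_k)\le I_k\qquad\text{and}\qquad n\varepsilon\le B_S(\rho_n+2L).\tag{4}$$

## 5 Learning Algorithms

### 5.1 Online information acquisition by switching gradients (OIASG)

**Definition 1** (Reward gap and problem complexity). Let $\Delta_k=h^*-h_k^*$ and $d_k=\max(\Delta_k,\epsilon)$, so that $d_k\le 2B$. Set

$$H_\Delta=4B^2\Big(\epsilon^{-2}+\sum_{k\ne k^*}\Delta_k^{-2}\Big),\qquad H_\epsilon=\frac{4B^2K}{\epsilon^2},\qquad H=4B^2\sum_kd_k^{-2}.$$

The first two are the complexities of Wang et al. (2025), and $H\le\min(H_\Delta,H_\epsilon)$.

> **Algorithm 1 (OIASG).** Make one step for each arm. Then repeat:
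>
> 1. *Sampling rule.* Select an arm $k$ maximizing $\hat h_k+2I_k$.
> 2. *Decision rule.* If $3I_k\le\epsilon$, stop and return $\bar S_k$. Otherwise make one more step for arm $k$.

**Theorem 1.** Under Assumption 1, with probability at least $1-\delta$, OIASG returns a rule with $h^*-h(\hat S^*)\le\epsilon$ after

$$\tau\le1024\,\varepsilon^{-2}B_S^2H\Big(M+\log\frac{160KG^2}{\delta}\Big)\tag{5}$$

rounds, where $G=\big(32B_SB/(\varepsilon\epsilon)\big)^2$. In particular, it meets the $(\epsilon,\delta)$-condition with $\tau=\tilde O(\varepsilon^{-2}B_S^2MH_\Delta)$.

**Remark 1.** Since $H\le H_\epsilon$, the same run attains $\tilde O(\varepsilon^{-2}B_S^2MH_\epsilon)$. This is the rate in Corollary 1 of Wang et al., who use different parameters for it. Cutting the run off at the right-hand side of (5), with $H_\epsilon$ in place of $H$, gives their fixed-budget rate.

### 5.2 The sample complexity of OIAFC

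Appendix B restates OIAFC with the parameters of Theorem 1 of Wang et al. (2025).

**Theorem 2.**

1. Under Assumption 1, with probability at least $1-\delta$, OIAFC returns an $\epsilon$-optimal rule within $\tilde O(K\varepsilon^{-2}B_S^2MH_\Delta)$ rounds.
2. For every integer $m\ge100$ there is an instance with $K=M=m+1$, $B_S=B_u=1$, $\varepsilon=1/4$, $\epsilon=m^{-1/2}$ and $H_\Delta=272m$ on which OIAFC takes at least $m^3/8$ rounds with probability at least $1-\delta$.

Take $\delta=1/10$ in part 2. The bound (1) is then $\tilde O(m^2)$, so OIAFC violates it, and the factor $K$ in part 1 is necessary.

**Remark 2** (Where the factor $K$ is lost). The proof of Lemma 4 of Wang et al. bounds the samples of an arm to which the agent deviates using that arm's own mixing weight. The announced rule, however, uses the weight of the *target* arm, which can be much smaller. In our instance OIAFC must estimate every $q_j$, apart from a small fraction, to accuracy $O(\epsilon)$, although all suboptimal arms have gap $1/4$. OIASG avoids this because (4) bounds the deviations to all other arms together.

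## 6 Conclusion

The bound $\tilde O(\varepsilon^{-2}B_S^2MH_\Delta)$ for best scoring rule identification follows from one regret inequality and the usual upper confidence argument. OIAFC returns a near-optimal rule, but misses this bound by a factor of $K$ in the worst case. We have not addressed whether the factors $M$ and $\varepsilon^{-2}$ are necessary.

## Impact Statement

This work is theoretical, and we foresee no direct societal consequences.

## References

Auer, P., Cesa-Bianchi, N., and Fischer, P. Finite-time analysis of the multiarmed bandit problem. *Machine Learning*, 47, 2002.

Cesa-Bianchi, N. and Lugosi, G. *Prediction, Learning, and Games*. Cambridge University Press, 2006.

Chen, S., Wu, J., Wu, Y., and Yang, Z. Learning to incentivize information acquisition: Proper scoring rules meet principal-agent model. *ICML*, 2023. arXiv:2303.08613.

Even-Dar, E., Mannor, S., and Mansour, Y. Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. *JMLR*, 7, 2006.

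Lan, G. and Zhou, Z. Algorithms for stochastic optimization with function or expectation constraints. *Computational Optimization and Applications*, 76, 2020. arXiv:1604.03887, whose numbering we use.

Nesterov, Y. Primal subgradient methods with predefined stepsizes. arXiv:2311.13838, 2023.

Polyak, B. T. A general method of solving extremum problems. *Soviet Mathematics Doklady*, 8, 1967.

Roth, A., Ullman, J., and Wu, Z. S. Watch and learn: Optimizing from revealed preferences feedback. *STOC*, 2016. arXiv:1504.01033.

Wang, Z., Li, C., and Wang, H. Provably efficient algorithm for best scoring rule identification in online principal-agent information acquisition. *ICML*, 2025. arXiv:2505.17379.

Weissman, T., Ordentlich, E., Seroussi, G., Verdú, S., and Weinberger, M. J. Inequalities for the $L_1$ deviation of the empirical distribution. HP Labs technical report, 2003.

Zinkevich, M. Online convex programming and generalized infinitesimal gradient ascent. *ICML*, 2003.

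## A Proof of Lemmas 1–2 and Theorem 1

We use the Hoeffding–Azuma inequality (Cesa-Bianchi and Lugosi, 2006, Lemma A.7) in the following form. If $(Y_i)$ is adapted to $(\mathcal F_i)$ and $|Y_i|\le b$, then for all $n\ge1$ and $\lambda>0$,

$$\mathbb P\Big(\Big|\sum_{i\le n}\big(Y_i-\mathbb E[Y_i\mid\mathcal F_{i-1}]\big)\Big|>b\sqrt{2n\lambda}\Big)\le2e^{-\lambda}.$$

### A.1 Proof of Lemma 1

The steps for an arm use only that arm's earlier steps. We may therefore generate an infinite sequence of steps for each arm in advance. Fix $k$ and $S\in\{S_k^*,\tilde S_k\}$.

We first follow Zinkevich (2003). Put $D_i(\sigma)=(S_i(\sigma)-S(\sigma))^2\in[0,B_S^2]$. The vector $z_i$ is supported on $\Sigma_i$ and has $\|z_i\|_2^2\le2$. Projection in $\mathbb R^{\Sigma_i}$ does not increase the distance to $S$, so expanding the square gives

$$\langle z_i,S_i-S\rangle\le\eta_i+\sum_{\sigma\in\Sigma}\frac{\mathbf 1\{\sigma\in\Sigma_i\}}{2\eta_i}\big(D_i(\sigma)-D_{i+1}(\sigma)\big).$$

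For each $\sigma$ the weights $\mathbf 1\{\sigma\in\Sigma_i\}/(2\eta_i)$ are nondecreasing in $i$. Summation by parts yields

$$\sum_{i\le n}\langle z_i,S_i-S\rangle\le\sum_{i\le n}\eta_i+\frac{MB_S^2}{2\eta_n}\le2B_S\sqrt{Mn}.\tag{6}$$

Now apply Hoeffding–Azuma with $\lambda=\lambda_n$ to three sequences per arm:

- $Y_i=\langle z_i,S_i-S\rangle$ for the two choices of $S$, with $b=2B_S$;
- $Y_i=\mathbf 1\{j_i=k\}\big(u(\sigma_i)-S_i(\sigma_i)\big)$, with $b=B$.

Let $\mathcal E$ be the event that all these deviation bounds hold for all $k$ and $n$. It fails with probability at most $6K\sum_ne^{-\lambda_n}=\pi^2\delta/10<\delta$.

On $\mathcal E$, inequality (6) gives

$$\sum_{i\le n}\langle\bar z_i,S_i-S\rangle\le2B_S\sqrt{Mn}+2B_S\sqrt{2n\lambda_n}\le B_S\rho_n .$$

The third sequence sums to $L\hat h_k$, and by (2) its conditional means sum to $Lh(\bar S_k)$. Hence $|\hat h_k-h(\bar S_k)|\le B\sqrt{2n\lambda_n}/L\le I_k$. ∎

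### A.2 Proof of Lemma 2

Let $\gamma(S)=\min_{j\ne k}\big(g(k,S)-g(j,S)\big)$. In a forced step the agent weakly prefers $j_i$ to $k$ under $S_i$. Since the costs cancel,

$$\langle q_{j_i}-q_k,S_i-S\rangle=\big[g(j_i,S_i)-g(k,S_i)\big]+\big[g(k,S)-g(j_i,S)\big]\ge\gamma(S).$$

Splitting the sum in (3) into normal and forced steps therefore gives

$$L\langle q_k,\bar S_k-S\rangle+(n-L)\gamma(S)\le B_S\rho_n.\tag{7}$$

For $S=S_k^*$ we have $\gamma(S)\ge0$, and the inner product equals $h_k^*-h(\bar S_k)$ by (2). This proves the first claim.

For $S=\tilde S_k$ we have $\gamma(S)>\varepsilon$, and the inner product is at least $-B_S$. Thus $(n-L)\varepsilon\le B_S(\rho_n+L)$. Adding $L\varepsilon\le LB_S$ proves the second claim. ∎

### A.3 Proof of Theorem 1

Work on $\mathcal E$. Whenever the sampling rule selects $k$, inequalities (2)–(4) give

$$h^*\le\hat h_{k^*}+2I_{k^*}\le\hat h_k+2I_k\le h(\bar S_k)+3I_k\le h_k^*+3I_k.\tag{8}$$

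If the algorithm stops, then $3I_k\le\epsilon$, and (8) shows that $\bar S_k$ is $\epsilon$-optimal.

Otherwise $3I_k>\epsilon$, and also $3I_k\ge\Delta_k$ by (8). The current counts $n$ and $L$ of arm $k$ thus satisfy $L\le3B\rho_n/d_k$. By (4) and $d_k\le2B$, we get $n\varepsilon\le8B_SB\rho_n/d_k$. Equivalently,

$$n\le G_k(M+\lambda_n),\qquad\text{where } G_k=\Big(\frac{32B_SB}{\varepsilon d_k}\Big)^2\in[1,G].$$

Substituting $\log n\le\log(4G_k)-1+n/(4G_k)$ into $\lambda_n$ and rearranging gives

$$n+1\le2G_k\Big(M+\log\frac{160KG^2}{\delta}\Big).$$

The right-hand side therefore bounds the total number of steps for arm $k$, so the algorithm stops. Each step takes at most two rounds, and $\sum_kG_k=256\,\varepsilon^{-2}B_S^2H$. This gives (5). ∎

## B Omitted Algorithm: OIAFC

This appendix and the next are needed only for Theorem 2.

OIAFC first announces each $\tilde S_k$ once. Before a later round $t$, let $N_k$ count the plays of arm $k$, and let $\hat q_k$ be the empirical distribution of its beliefs. Set

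$$w_k=\sqrt{2\log(4K2^Mt^2/\delta)/N_k}.$$

With $S^s$ and $k_s$ denoting the rule and the response in round $s$, define

$$\begin{aligned}C_+(k,j)&=\min_{s<t:\,k_s=k}\langle\hat q_k-\hat q_j,S^s\rangle+B_S(w_k+w_j),\\ C_-(k,j)&=\max_{s<t:\,k_s=j}\langle\hat q_k-\hat q_j,S^s\rangle-B_S(w_k+w_j).\end{aligned}$$

Give each pair of arms the length $|C_+-C_-|/2$. Let $I_c(k,j)$ be the length of a shortest path from $k$ to $j$, and let $\hat C(k,j)$ be the sum of $(C_++C_-)/2$ along it. For each $k$, the algorithm solves

$$\begin{aligned}U_k=\max_{S\in\mathcal S,\ v}\quad&\langle\hat q_k,u\rangle+B_uw_k-v\\ \text{s.t.}\quad&|v-\langle\hat q_k,S\rangle|\le B_Sw_k,\\ &v\ge\langle\hat q_j,S\rangle+\hat C(k,j)-I_c(k,j)-B_Sw_j\quad(j\ne k).\end{aligned}\tag{9}$$

The *target* $k$ maximizes $U_k$. Let $(\hat S,v)$ solve its program. The principal announces

$$S^\circ=\alpha\tilde S_k+(1-\alpha)\hat S,\qquad\alpha=\min\big(1,\sqrt{M/L_k}\big).$$

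Such a round is a *hit* if the agent plays the target, and $L_k$ counts the earlier hits with target $k$. After a hit, the algorithm stops and returns $S^\circ$ if

$$\alpha<1\quad\text{and}\quad2B\big(\alpha+(1-\alpha)w_k\big)\le\epsilon.\tag{10}$$

This is the test $2Bw_k\le\beta_t$ of Wang et al., rearranged.

If the agent instead plays $j_0\ne k$, the algorithm bisects the segment from $S^\circ$ to $\tilde S_k$. It announces midpoints, keeping one endpoint that induces $k$ and one that does not. The bisection ends when the remaining fraction of the segment is below the initial value of $\min(w_k,w_{j_0})$.

## C Proof of Theorem 2

An empirical distribution of $N$ independent samples on $M$ points satisfies $\mathbb P(\|\hat q-q\|_1\ge x)\le2^Me^{-Nx^2/2}$ (Weissman et al., 2003). Take $x^2=2\log(4K2^MN^2/\delta)/N$ and a union bound over arms and $N$. Since $N_k\le t$, the event

$$\mathcal E'=\{\|\hat q_k-q_k\|_1\le w_k\text{ for all }k\text{ and all }t>K\}$$

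has probability at least $1-\delta$. We work on $\mathcal E'$ throughout. The agent's best responses imply $C_-(k,j)\le c_k-c_j\le C_+(k,j)$, and hence

$$|\hat C(k,j)-(c_k-c_j)|\le I_c(k,j)\le\tfrac12\big(C_+(k,j)-C_-(k,j)\big).\tag{11}$$

### C.1 Proof of part 1

The correctness argument is that of Wang et al. The count of searches adapts theirs and that of Chen et al., using one threshold for all arms.

**Correctness.** By (11), the pair $(S_k^*,\langle q_k,S_k^*\rangle)$ is feasible in (9), so $U_k\ge h_k^*$ for every $k$. For the target, $h^*\le U_k\le\langle q_k,u-\hat S\rangle+2Bw_k$. At a hit satisfying (10), this gives $h^*-h(S^\circ)\le2B\alpha+2B(1-\alpha)w_k\le\epsilon$.

**Hits.** Suppose the algorithm has not stopped by the end of round $T>K$, and consider only rounds up to $T$. Put $\Lambda=2\log(4K2^MT^2/\delta)\ge M$. Both $\alpha$ and $w_k$ are at most $\sqrt{\Lambda/L_k}$, so a hit with $L_k>16B^2\Lambda/\epsilon^2$ would satisfy (10). Therefore

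$$L_k\le\bar L:=25B^2\Lambda/\epsilon^2\qquad\text{and}\qquad\alpha\ge a:=\sqrt{M/\bar L}.$$

**Searches.** A *search* is a missed round together with its bisection. It lasts $O(\log T)$ rounds, because every $w_k\ge T^{-1/2}$. Put $x=a\varepsilon/(10B_S)$ and $\bar N=\Lambda/x^2$, so that $N_k\ge\bar N$ implies $w_k\le x$. There are at most $K\bar N$ searches in which the agent plays an arm whose count was below $\bar N$ when the search began.

Consider any other completed search, with target $k$. Let its final endpoints $P$ and $Q$ induce $j\ne k$ and $k$, respectively. Since $w_{j_0}\le x$, we have $\|P-Q\|_\infty\le xB_S<\varepsilon/2$. Assumption 1 then forces $Q\ne\tilde S_k$. So both $j$ and $k$ were played in this search, and $w_j,w_k\le x$ from then on.

Using $Q$ in $C_+$ and $P$ in $C_-$, inequality (11) gives $I_c(k,j)\le3xB_S$ in all later rounds. By (9) and (11), every later solution $\hat S$ for target $k$ has

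$$g(k,\hat S)-g(j,\hat S)\ge-2I_c(k,j)-2B_S(w_k+w_j)\ge-a\varepsilon .$$

Every rule announced for target $k$ puts weight at least $a$ on $\tilde S_k$, so the agent then strictly prefers $k$ to $j$. The pair $(k,j)$ therefore never ends another search. Hence there are at most $K^2$ searches of this second kind.

**Total.** Allowing for one unfinished search,

$$T\le K+K\bar L+(K\bar N+K^2+1)\,O(\log T)=O\Big(\big(\varepsilon^{-2}B_S^2MH_\epsilon+K^2\big)\log^3\frac{KT}{\delta}\Big).$$

Part 1 follows because $H_\epsilon\le KH_\Delta$, $K\le H_\Delta$ and $\varepsilon<B_S$. ∎

### C.2 Proof of part 2

**The instance.** Index states, decisions and arms by $\{0,\dots,m\}$. The agent observes the state exactly, so beliefs can be identified with states. As the model permits, the distribution of the state depends on the arm:

$$q_0=\frac1m\sum_{j=1}^me_j,\quad c_0=\frac18,\qquad q_j=\frac{e_0+e_j}{2},\quad c_j=0\quad(j\ge1).$$

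Let $u(\omega,d)=\mathbf 1\{d=\omega\ne0\}$ and $B_S=B_u=1$. Every vector in $[0,1]^{m+1}$ arises from a proper rule, namely one that ignores the report.

Write $p(S)=\langle q_0,S\rangle$. Then $S\in\mathcal V_0$ exactly when

$$p(S)\ge\tfrac18+\tfrac12\big(S(0)+S(j)\big)\quad\text{for all }j\ge1.\tag{12}$$

Averaging over $j$ gives $p(S)\ge1/4$, with equality for the feasible rule $\frac14\sum_{j\ge1}e_j$. Thus $h_0^*=3/4$. For $j\ge1$, the zero rule gives $h_j^*=1/2$.

The rules $\tilde S_0=\sum_{j\ge1}e_j$ and $\tilde S_j=e_j$ have margins at least $3/8$, so Assumption 1 holds with $\varepsilon=1/4$. For $\epsilon=m^{-1/2}\le1/10$, we get $H_\Delta=16(m+16m)=272m$.

**The stopping round.** By Section C.1, OIAFC stops with an $\epsilon$-optimal rule $S^\circ$. Since $\epsilon<1/4$, the final target is arm $0$. So $S^\circ\in\mathcal V_0$ and $1/4\le p(S^\circ)\le1/4+\epsilon$. By (12), $S^\circ(j)\le1/4+2\epsilon$ for $j\ge1$.

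The test (10) gives $\alpha\le\epsilon/4$ and $w_0\le\epsilon/4$. Hence $\|\hat S-S^\circ\|_\infty\le\epsilon/4$, and the solution $(\hat S,v)$ of (9) satisfies

$$\hat S(j)<1\quad(j\ge1),\qquad v\ge p(\hat S)-2w_0\ge p(S^\circ)-\tfrac34\epsilon>\tfrac18.\tag{13}$$

By (11), the constraint for arm $j$ in (9) has the form $v\ge\langle\hat q_j,S\rangle+b_j$, where $b_j\le\frac18-w_j$.

**This constraint is tight whenever $\hat q_0(j)>0$.** Consider $S'=e_j/(8\hat q_0(j))$ and $v'=1/8$. This pair has $v'=\langle\hat q_0,S'\rangle$. It satisfies the constraint of each arm $i\notin\{0,j\}$, because $\hat q_i(j)=0$. So it can violate only the constraint for arm $j$ and the bound $S(j)\le1$.

By (13), the latter bound is slack at $(\hat S,v)$, and $v'<v$. If the constraint for arm $j$ were also slack, a small move toward $(S',v')$ would stay feasible and decrease $v$. This contradicts optimality.

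**Counting samples.** Fix $j\ge1$ with $\hat q_0(j)>0$. Since $\hat S$ takes values in $[0,1]$ and $\hat q_j-q_j$ sums to zero, $\langle\hat q_j-q_j,\hat S\rangle\le w_j/2$. Tightness and (12) then give

$$v\le\langle q_j,\hat S\rangle+\frac18-\frac{w_j}{2}\le p(S^\circ)+\frac\epsilon4-\frac{w_j}{2}.$$

Comparing with (13) yields $w_j\le2\epsilon$. As $w_j^2\ge M/N_j$, it follows that $N_j\ge m^2/4$.

Finally, each $j\ge1$ with $\hat q_0(j)=0$ contributes $1/m$ to $\|\hat q_0-q_0\|_1\le w_0<1/2$. At least $m/2$ arms therefore have $N_j\ge m^2/4$, and so $\tau\ge m^3/8$. ∎
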